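# Sweeping a Large Disk for Smart Evaders Requires a Speed Strictly Above the Area Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that smart evaders of maximal speed $V_T$ start anywhere in a disk of radius $R_0$, and are sought by one line formation with a sensor of length $2r$. Comparing cleaning and expansion rates gives the area bound $V_{LB}=\pi R_0V_T/r$ on the speed of the formation's center. The improved spiral protocol of Francos and Bruckstein comes close to this bound. We prove that on large disks no protocol attains it. There is an absolute constant $\kappa>0$ such that, for all sufficiently large $R_0/r$, both confinement and complete detection require a speed greater than $V_{LB}+\kappa(r/R_0)^{2/3}V_T$. The result allows arbitrary trajectories and rotation rates, and also holds for a disk sensor of radius $r$. The obstruction is that an efficient sweeper removes layers of fixed thickness, which forces a step in the boundary of the evader region.

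## 1 Introduction

The aim of this paper is to limit how far sweeping protocols against smart evaders can be improved. The setting is that of Francos and Bruckstein [1]. Evaders start anywhere in a disk of radius $R_0$ and move in the plane at speed at most $V_T$. A formation of sweepers carries a line sensor of length $2r$, whose center moves at speed at most $V_s$. The protocol is preprogrammed and known to the evaders. The *evader region* is the set of possible locations of undetected evaders.

The sweepers have two tasks. *Complete detection* requires that every evader is eventually detected. *Confinement* is understood here in a weak sense: the area of the evader region must remain bounded. The benchmark used for these tasks in [1, 2] is

$$V_{LB}=\frac{\pi R_0V_T}{r}.\tag{1}$$

**Theorem 1.** *There are absolute constants $\kappa>0$ and $R_*$ with the following property. Let $R_0/r\ge R_*$, and let the sensor be contained at all times in the closed disk of radius $r$ about a point moving at speed at most $V_s$. If*

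$$V_s\le V_{LB}+\kappa\left(\frac r{R_0}\right)^{2/3}V_T,\tag{2}$$

*then the area of the evader region is unbounded in time, and some evader is never detected.*

**Contributions.**

- We prove Theorem 1, with no restriction on reversals, detours or the order in which areas are swept.
- We show that a fast sweeper cannot confine an evader region whose area exceeds the equilibrium value by a logarithmic amount (Theorem 2).
- We show that, near the critical speed, the average radius of the evader region is nearly fixed modulo $2r$ in sectors where little effort is wasted (Theorem 6).

We do not construct a matching protocol or compute $\kappa$ and $R_*$.

**Comparison To Related Research**

The closest works are [2], which derives (1), and [1], which approaches it with spirals. McGee and Hedrick [3] design protocols for disk sensors. The derivation of (1) lets the whole boundary expand, although the sensor blocks part of it. That correction could be of order $V_T$, far larger than the last term of (2). We therefore do not rely on (1).

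Counting swept area in a frame that moves with the evaders goes back to Washburn's work on channel patrols [4]. For slow intruders, Boergens [5] proves that the widest corridor that can be guarded falls short of Washburn's bound by an additive term of order $r$. A corridor guard has to turn at the walls, whereas our sweeper may circle forever. Bressan and Talamini [6] improve an isoperimetric speed bound for the different problem of blocking a fire with permanent barriers.

We borrow two further ideas. Section 3 adapts the proof of the isoperimetric inequality through the Cauchy transform [7, 8]. Section 5 controls nearly equidistant curves by an entropy inequality, an idea familiar from the study of eikonal energies [9].

## 2 General Sweep Protocols

Take $r=V_T=1$, and write $R=R_0/r$ and $v=V_s/V_T$. Let $B_a$ be the closed disk of radius $a$ about the origin. An evader is a 1-Lipschitz path starting in $B_R$.

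Enlarge the sensor to an open disk of slightly greater radius. We may then make the path of its center polygonal, and add small zigzags to raise its speed, while still covering the original sensor. Rescaling changes $R$ arbitrarily little. With $\kappa=\varepsilon^2/2$, it therefore suffices to treat an open unit disk $S_t$ whose center $\gamma(t)$ follows a polygonal path at the constant speed

$$v=\pi R+\varepsilon^2R^{-2/3}.\tag{3}$$

The evader region $K_t$ is then compact. Its points are called *contaminated*, and all other points *clean*. We prove that $A(t)=|K_t|$ is unbounded. No $K_t$ is then empty, and the Arzelà–Ascoli theorem gives an evader that is never detected.

The small absolute constant $\varepsilon$ is fixed last, and $R$ is large in terms of it. The constants in $C$, $c$, $O(\cdot)$ and $\lesssim$ do not depend on $\varepsilon$ or $R$.

The proof has the following outline. At speed (3), the sweeper can afford to waste an area of only about $W=\varepsilon R^{1/3}$. Efficient passes remove layers of thickness 2, so the boundary stays near the radii $R+t+2\mathbb Z$, except along arcs of total length $O(W^2)$. To keep up with the evaders, it must often step between two such radii away from the sensor. A step confined to these arcs lengthens the boundary by at least $c/W^2$. During a time $\varepsilon R$ this wastes an area $c\varepsilon R/W^2$, which is far more than $W$.

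**Paper Organization.** Section 3 bounds the area of a confined region. Section 4 develops the accounting of waste. Section 5 proves the layer structure. Section 6 completes the proof, and Section 7 compares the result with the spiral protocols.

## 3 A Universal Bound on the Area of the Evader Region

Let $Y$ be a Lipschitz vector field with $|Y|\le1$. Its trajectories, called *particles*, are admissible evader motions. Label them by their starting points $\xi$, and let $\mathcal J_t(\xi)$ be the Jacobian of the flow. By the area formula, particles enter the sensor at the area rate

$$\Phi_Y(t)=\int_{\partial S_t}\big((\gamma'-Y)\cdot\nu\big)_+\,ds,$$

where $\nu$ is the outer normal. For constant $Y$ this equals $2|\gamma'-Y|$. Hence

$$2v-2\pi\le\Phi_Y\le 2v-\frac2v\,\gamma'\cdot Y(\gamma)+\frac1v+2\pi\max_{\partial S_t}|Y-Y(\gamma)|.\tag{4}$$

Let $N_t(\xi)$ count the *sweeps* of $\xi$, that is, the separate intervals of $[0,t]$ that it spends in the sensor. Put

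$$w_t(\xi)=N_t(\xi)+\mathbf 1[\xi\text{ is contaminated at time }t]-\mathbf 1[\xi\in B_R].$$

A contaminated particle stays contaminated until it is swept, so $w_t$ is nonnegative and nondecreasing. The *waste* is $\omega(t)=\iint_{[0,t]}\mathcal J_s\,dw_s\,d\xi$, including the initial value $w_0$. Since $\partial_t\mathcal J=\mathcal J\operatorname{div}Y$,

$$A(t)=\pi R^2-\pi+\int_0^t\Big(\int_{K_s}\operatorname{div}Y-\Phi_Y(s)\Big)ds+\omega(t).\tag{5}$$

At any time at which $A$ and $\gamma$ are differentiable, following only the particles in $K_t$ gives, for all such fields $Y$,

$$A'(t)\ge\int_{K_t}\operatorname{div}Y-\Phi_Y(t).\tag{6}$$

The choice $Y=0$ gives $|K_s\setminus K_t|\le2v(t-s)$ for $s<t$. Thus $A(t)+2vt$ is nondecreasing, and

$$|K_s\triangle K_t|\le A(t)-A(s)+4v(t-s).\tag{7}$$

**Theorem 2.** *If $v$ is sufficiently large and $A$ is bounded, then $\sup_tA(t)\le v^2/\pi+C\log v$.*

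*Proof.* Suppose that $A^*=\sup A\ge v^2/\pi+4b$, where $b$ is a large multiple of $\log v$. Define

$$Z_t(x)=\frac1{\sqrt{\pi A^*}}\int_{K_t}\frac{x-y}{|x-y|^2}\,dy.$$

The Ahlfors–Beurling inequality [7, 8] states that the integral over a compact set $K$ has modulus at most $\sqrt{\pi|K|}$. So $|Z_t|\le1$. This field is continuous and has divergence $2\pi\mathbf 1_{K_t}/\sqrt{\pi A^*}$. Applying (6) to its mollifications yields

$$A'\ge\frac{2\pi A}{\sqrt{\pi A^*}}-\Phi_{Z_t}.$$

While $A\ge A^*-b$, the first term is at least $2v+\pi b/v$. If $A^*\ge v^2$, it is at least $3v$, and $A$ grows without bound. We may therefore assume $A^*\le v^2$.

The kernels at $x$ and $\gamma$ differ in modulus by $|x-\gamma|/(|x-y||\gamma-y|)$. Consequently $|Z_t-Z_t(\gamma)|\lesssim(\log v)/v$ on $\partial S_t$. Let $L(s)$ be $\log s$ truncated to the range $[0,2\log v]$, and put

$$U(t)=\frac1{\sqrt{\pi A^*}}\int_{K_t}L(|\gamma(t)-y|)\,dy.$$

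Then $0\le U\lesssim v\log v$. The motion of $\gamma$ changes $U$ at the rate $\gamma'\cdot Z_t(\gamma)+O(1)$, and (7) controls the change of $K_t$. As measures,

$$|dU-\gamma'\cdot Z_t(\gamma)\,dt|\lesssim\frac{\log v}{v}\,(dA+4v\,dt).$$

Combine these estimates with (4). On any interval $[t_0,t]$ on which $A\ge A^*-b$, we get

$$\Big(1+\frac{C\log v}{v^2}\Big)\big(A(t)-A(t_0)\big)\ge\frac bv(t-t_0)-C\log v,$$

with $C$ independent of $b$. Start with $A(t_0)\ge A^*-1$. Since $A$ has no downward jumps, it never falls to $A^*-b$. It therefore grows without bound, a contradiction. ∎

## 4 The Waste of a Nearly Critical Protocol

Assume from now on that (3) holds and that $A$ is bounded. Put

$$W=\varepsilon R^{1/3},\qquad E(t)=A(t)-\pi R^2.$$

Theorem 2 gives $E\le3\varepsilon W$.

In polar coordinates $(\rho,\theta)$, let $X=g(\rho)e_\rho$. Here $g(0)=0$, $g=1$ on $[0.9R,2R]$, $g=0$ beyond $3R$, and $g$ is linear in between. Particles and waste now refer to $X$. Up to time $\varepsilon R$, its flow distorts lengths by a factor $1+O(\varepsilon)$, and $K_t\subset B_{(1+\varepsilon)R}$.

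The function $\operatorname{div}X-1/R$ is positive inside $B_R$ and negative outside. Therefore

$$\int_{K_t}\operatorname{div}X=2\pi R+\frac ER-\Pi,\qquad \Pi(t):=\int_{K_t\triangle B_R}\Big|\operatorname{div}X-\frac1R\Big|.$$

As $X$ is the gradient of a function of size $O(R)$, equations (4) and (5) give, for $t\le\varepsilon R$,

$$0\le\omega(t)\le E(t)+2\varepsilon^2W+C+\int_0^t\Big(\Pi-\frac ER\Big)ds.$$

Let $T$ be the largest time in $[0,\varepsilon R]$ with $\int_0^T\Pi\le W$. The last inequality bounds first $\sup(-E)$ and then $\omega$, giving

$$|E|\le2W\ \text{ on }[0,T],\qquad\omega(T)\le2W.\tag{8}$$

All times below lie in $[0,T]$. Write $\sigma=\omega'$, so that $\int_0^T\sigma\le2W$. By (5) and (6), at almost every time, every admissible field $Y$ satisfies

$$\int_{K_t}\operatorname{div}(Y-X)\le\sigma(t)+2\pi\max_{\partial S_t}|Y-X|.\tag{9}$$

Call a particle *wasted* if $w_T\ge1$. This happens if it is swept twice, or is contaminated after being swept. It also happens if it starts outside $B_R$ and is ever swept or contaminated.

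Let $h(t)=|K_t\triangle B_R|/R$. Half of this set lies at distance at least $ch$ from $\partial B_R$, so $h^2/R\lesssim\Pi\lesssim h$. By (7) and (8),

$$|h(t)-h(s)|+|\Pi(t)-\Pi(s)|\lesssim1+|t-s|.\tag{10}$$

Since $h(0)\le1$, we have $T\gtrsim\sqrt W$. Moreover, a large value $h=k$ is preceded by a time $ck$ during which $h\ge k/2$. Hence $k^3/R\lesssim W$, and

$$h\lesssim R^{4/9}.\tag{11}$$

A *column* is a ray from the origin, indexed by $x=R\theta$. Particles stay in their columns. The *waste of an arc* of columns is the contribution of its particles to $\omega(T)$. Define

$$f_t(x)=\frac1R\int(\mathbf 1_{K_t}-\mathbf 1_{B_R})\,\rho\,d\rho,\qquad \bar f_t(x)=\frac1R\int|\mathbf 1_{K_t}-\mathbf 1_{B_R}|\,\rho\,d\rho.$$

Thus $\int f_t\,dx=E$ and $\int\bar f_t\,dx=Rh$. For an arc $J$, the balance (5) over $(s,t]$ reads

$$\int_J(f_t-f_s)=\text{growth}-\text{swept area}+\text{waste},\qquad0\le\text{growth}\le(1+\varepsilon)|J|(t-s),\tag{12}$$

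where swept area is counted with multiplicity.

**Lemma 3.** *At almost every time, the variations of $f_t$ and $\bar f_t$ on any open set $U$ of columns are $\lesssim\sigma+\sqrt{\sigma|U|}+1$. The last term may be omitted if $U$ misses the closed sensor.*

*Proof.* Let $\psi(x)$ be smooth and supported in $U$, with $|\psi|\le\lambda\le1/2$. Let $\chi(\rho)$ be smooth and supported in $(0,2R)$, with $|\chi|\le1$. Apply (9) to $Y=\sqrt{1-\psi^2}\,X+\psi\chi\frac{\rho}{2R}e_\theta$. This gives

$$\frac12\int_{K_t}\psi'\chi\le\sigma+C\lambda^2|U|+C\lambda,$$

where the last term comes only from the sensor. Let $\chi$ tend to $1$ or to $\operatorname{sign}(\rho-R)$. Divide by $\lambda$, take the supremum over $\psi$, and optimize $\lambda$. ∎

A column is *disordered* if it has a clean point closer to the origin than a contaminated point.

**Lemma 4.** *Up to time $T-1$, we have $|\gamma|>0.7R$. Within any arc and any time interval in $[0,T-1]$, the pairs $(x,t)$ for which column $x$ is disordered and misses the closed sensor have measure at most $C$ times the waste incurred there.*

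*Proof.* On $B_{0.8R}$ we have $|X|\le8/9$. So (9), applied to perturbations of size $1/9$, bounds the perimeter of $K_s$ inside this disk by $C(\sigma+1)$. By (11) and the relative isoperimetric inequality, the clean area there is $\lesssim(\sigma+1)^2$.

If $|\gamma(t)|\le0.7R$, the sensor sweeps an area $\gtrsim R$ inside $B_{0.75R}$ during $[t,t+0.01]$. All but $O(W)$ of it stays clean. At some time in $[t+0.01,t+1]$ we have $\sigma\lesssim W$. This gives $R\lesssim W^2$, which is false.

It follows that $B_{0.6R}$ stays contaminated. A disordered column therefore has a clean interval beyond radius $0.6R$ whose outer endpoint is contaminated. If the sensor is absent, an evader running inward from that endpoint produces waste in the column at a rate $\gtrsim1$. Integrate over times and columns. ∎

**Lemma 5.** *For almost every $t\le T-1$,*

$$h\lesssim1+\sigma+\|f_t\|_\infty,\qquad\Pi\le\frac\sigma{10}+\frac{C(1+h^2)}R.$$

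*Proof.* By Lemma 4, the disordered columns have measure $\lesssim\sigma+1$. They satisfy $\bar f_t\lesssim R$, and the other columns satisfy $\bar f_t=|f_t|$. This proves the first bound.

The density of $\Pi$ with respect to $x$ is $\lesssim\bar f_t/R$ in disordered columns, and $\lesssim\bar f_t^2/R^2$ in the others. By Lemma 3,

$$\Pi\lesssim\frac{\|\bar f_t\|_\infty(1+h+\sigma)}R\lesssim\frac{(1+h+\sigma+\sqrt{\sigma R})(1+h+\sigma)}R.$$

For $\sigma\le R^{3/4}$, Young's inequality gives the second bound. For larger $\sigma$, use $\Pi\lesssim h$ and (11). ∎

## 5 The Layer Structure of Efficient Sweeps

Call a unit arc of columns *tame* if its waste is at most 1. Define

$$\Delta(t)=\max\Big\{W,\ \sup_{s\le t,\ J\text{ tame}}\Big|\int_Jf_s\Big|\Big\}.$$

For an arc $I$, let $aI$ be the concentric arc that is $a$ times as long.

**Theorem 6.** *Under the assumptions of Section 4, there are absolute constants $C_0,\varepsilon_0>0$ such that the following holds. Let $t\le T-5$ and $\Delta(t+4)\le D\le R^{0.49}$. Let $I$ be an arc of length $\Lambda\in[C_0D,2C_0D]$. Suppose that $5I$ has waste at most $\varepsilon_0$, and that neither $\gamma(0)$ nor $\gamma(t)$ lies over $5I$. Then the mean of $f_t$ on $I$ is within $0.1$ of $t+2\mathbb Z$.*

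The proof occupies this section. We choose absolute constants $\tau,\delta,C_0,\varepsilon_0$ in this order, and then take $\varepsilon$ small. Any configuration that wastes an area bounded below in terms of $\tau$ and $\delta$ is thus impossible. Put $\eta=D/R$, and note that $\eta D=o(1)$.

### 5.1 Pauses and Footprints

The *depth* $z$ of a particle is $R$ minus its starting radius. Particles are at rest in the coordinates $(x,z)$, and "above" means at smaller depth. A *position* $p=(p_x,p_z)$ is the sensor's center at a given time, in these coordinates. Its *footprint* is the set of particles then in the sensor.

Positions over $4.5I$ have depth at least $-2$, since otherwise their footprints are wasted. By Lemma 4, their footprints lie between the disks of radii $0.9$ and $1.5$ about them.

Since $N\le1+w$, a set of particles of area $a$ over $5I$ receives sweeps of total area $\lesssim a+\varepsilon_0$. Also, by (12), for an arc $J\subset5I$ with $|J|\ge1$,

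$$\text{the area swept over }J\text{ during }[s,s']\subset[0,t+4]\text{ is }\lesssim|J|(s'-s+D).\tag{13}$$

Each trip from outside $4.5I$ to $4I$ sweeps an area $\gtrsim\Lambda$. In a time interval of length $D$ there are therefore $O(D)$ such trips, and the time spent over $4.5I$ is $O(\Lambda D/v)=o(D)$. So, for an absolute $\tau\in(0,0.1)$, every such interval contains a *pause*: a time interval of length $\tau$ in which the center is not over $4I$.

**Lemma 7.** *Let $p$ be a position over $4I$ at a time $s\le t+2$. Every particle $\xi$ with $|\xi_x-p_x|\le1/2$ and $0\le\xi_z\le p_z$ is swept by time $s+\tau$.*

*Proof.* Otherwise $\xi$ is contaminated until $s+\tau$. The sensor's path has length $O(1)$ within distance 5 of $\xi$. So $[s,s+\tau]$ contains an interval of length $2\tau'\gtrsim\tau$ in which the center stays at distance at least 3 from $\xi$. Throughout its second half, evaders leaving $\xi$ contaminate a point of depth less than $\xi_z+0.2$ in every column within $\tau'/2$ of $\xi_x$.

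In these columns, the footprint of $p$ includes the depths from $p_z+0.2$ to $p_z+0.7$. Outside a set of columns of measure $O(\varepsilon_0)$, one of those particles is not wasted, so the column is disordered. By (13), the sensor touches these columns for a time $O(D/v)=o(1)$. Lemma 4 now gives waste $\gtrsim\tau'^2$, which is impossible. ∎

At time $s+\tau$, the unit arc about $p_x$ is thus clean down to depth $p_z$, apart from wasted particles. The bound $\Delta(t+4)\le D$ forces $|\gamma(s)|\ge R-C_1D$.

For the rest of this section we use $x=(R-C_1D-2)\theta$, which changes lengths by a factor $1+O(\eta)$. The sensor centered at $(\rho_0,\theta_0)$ is given by

$$(\rho-\rho_0)^2+4\rho\rho_0\sin^2\frac{\theta-\theta_0}2<1.$$

So each of these footprints lies in the unit disk about its position, between the *caps*

$$p^\pm(x)=p_z\pm\sqrt{1-(x-p_x)^2},$$

and contains the concentric disk of radius $1-O(\varepsilon)$. If also $\rho_0\le R+CD$, then in each column with $|x-p_x|\le1/2$ the footprint contains the depths

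$$p^-(x)+C\eta(x-p_x)^2<z<p^+(x)-C\eta(x-p_x)^2.\tag{14}$$

We treat particles of negative depth as swept before time 0, and add *virtual* positions with unit disk footprints along the line $z=-1$. This agrees with the definition of wasted particles.

### 5.2 Fronts

Let $F=\max_qq^+$, over a compact family of positions. If $q$ attains the maximum at $y$, call $n=y-q_x$ its *offset*. We call $F$ a *front* if all such offsets satisfy $|n|\le1/4$, and *flat* if they satisfy $|n|\le\delta$. A front satisfies $|F'|\lesssim|n|$ and $F''\ge-2$. By concavity of the caps, $q_x$ is nondecreasing in $y$.

Define the parallel curves and the *roughness* of $F$ by

$$P_aF(x)=\max_{|y-x|\le a}\Big(F(y)+\sqrt{a^2-(x-y)^2}\Big),\qquad e(F)=P_2F-F-2\ge0.$$

Then $P_aF$ is the envelope of the caps of radius $1+a$. We need two facts.

**(F1)** *If a front has offset $n$ at $y$, then $e(F)\gtrsim n^2$ on an interval of length $c|n|$ with endpoint $y$.*

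Indeed, $F''\ge-2$ keeps the slope, and so the offset $n'$, of size $\gtrsim|n|$ on one side of $y$. There $e(F)\ge\sqrt{9-n'^2}-\sqrt{1-n'^2}-2\gtrsim n^2$. In particular, a front with $\int e(F)\lesssim\varepsilon_0$ is flat away from its ends.

**(F2)** *For Lipschitz $F$,*

$$\int_{|x|\le L-4}e(P_2F)\le\int_{|x|\le L-2}e(F)\le\int_{|x|\le L}F'^2.$$

To see this, put $H(u)=\sqrt{1+u^2}-1$ and $u=\partial_xP_aF$. By the Hopf–Lax formula, $\partial_aP_aF=1+H(u)$, and $u$ is the entropy solution of $u_a=H(u)_x$ (see [10]). The entropy inequality for the convex function $H$ is $H(u)_a+Q(u)_x\le0$, where $Q(u)=-\int_0^uH'^2$. Since $|Q|\le H$, the integral of $H(u)$ over an interval whose ends move inward at unit speed is nonincreasing. Integrating in $a$ gives (F2).

**Lemma 8.** *Let $t_0\le t$ be zero or the start of a pause. Let $F_0$ be the envelope of the caps $q^+$ of all positions over $4I$ up to time $t_0$, including virtual ones. Over $3.5I$:*

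1. *$F_0$ is a flat front, $F_0=t_0+O(D)$, and its maximizing positions satisfy (14).*
2. *Every particle above $F_0-C\eta$ has been swept by time $t_0$.*
3. *$\int_{3I}e(F_0)$ is at most $C$ times the wasted area within vertical distance 1 of $F_0$.*

*Proof.* For $t_0=0$ we have $F_0=0$. Otherwise, let $q$ attain $F_0(y)$ with offset $n$. The particles below $F_0(y)$ in column $y$ are unswept. During the pause, evaders starting from them can reach the nearby points $(y+d,z)$ with $|d|\le\tau/2$ and $z>F_0(y)+2d^2/\tau$.

Take $d=-\lambda n$, with $\tau/20\le\lambda\le\tau/10$. Then

$$q^+(y-\lambda n)\ge F_0(y)+0.9\lambda n^2,\qquad 2d^2/\tau\le0.2\lambda n^2.$$

So an interval of length $0.7\lambda n^2$ in column $y-\lambda n$, inside the unit disk about $q$, becomes contaminated. If $|n|>\delta$, this wastes an area of at least $c\tau^2\delta^3-O(\varepsilon)$. Hence $F_0$ is flat.

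Everything below $F_0$ is contaminated, so the bound on $\Delta$ gives $F_0\ge t_0-CD$. Thus (14) applies to $q$. The opposite bound on $F_0$ follows from $|\gamma|\ge R-C_1D$. Statement 2 follows from (14) and Lemma 7, because nothing here is swept during the pause.

Finally, fix $\lambda=\tau/10$. By (14), column $y-\lambda n$ has wasted length $\gtrsim n^2$. The map $y\mapsto y-\lambda n=(1-\lambda)y+\lambda q_x$ increases at rate at least $1-\lambda$. Integrating bounds $\int F_0'^2$, and (F2) gives statement 3. ∎

### 5.3 Passes

Cut $[0,t]$ at starts of pauses into *epochs* of length at most $3D$, all but the last of length at least $D$. Fix an epoch $[t_0,t_1]$. We construct time intervals $\Gamma_1,\Gamma_2,\dots$, called *passes*, and fronts $F_k=\max_{p\in\Gamma_k}p^+$. The passes are ordered by depth, and need not occur in that order in time.

The front $F_k$ is considered over an arc $I_k$, with $I_0=3I$. Each step discards a bounded length at both ends, and all statements are understood away from these ends. Each front will be at least $1.9$ deeper than the previous one, and all have depth $t_0+O(D)$. So there are $O(D)$ steps, and a large $C_0$ ensures $I_k\supset2.5I$.

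Call a position *old* if it occurs by time $t_0$ or belongs to $\Gamma_1,\dots,\Gamma_k$. Call the other positions over $I_k$, up to time $t_1+2$, *new*. The induction hypothesis is:

- $F_k$ is flat, and each pass begins and ends outside $I_k$.
- Over $I_k$, the old footprints lie above $F_k$. They cover everything above it, except slivers of thickness $O(\eta)$ along $F_0,\dots,F_k$.

Lemma 8 gives this for $k=0$. Note that a particle in both an old and a new footprint is swept twice. Define the *clearance* of $p$ as $p_z-F_k(p_x)-1$.

**(a)** Every new position has clearance at least $-\delta$. Otherwise its footprint overlaps the old ones in an area of at least $c\delta^{3/2}-O(\varepsilon)$. In particular, (14) holds for new positions.

**(b)** Let $p$ be new, at a time $s\le t_1+1$. Let $|x-p_x|\le1/2$ and $0<\delta'\le\delta$. By Lemma 7, the particle $(x,F_k(x)+\delta')$ is swept by time $s+\tau$. The position that sweeps it is new. By (a), it has clearance $O(\delta)$ and abscissa $x+O(\sqrt\delta)$.

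**(c)** No such $p$ has clearance exactly $0.01$. Otherwise apply (b) at $x=p_x\pm0.01$. The three positions are within $O(\sqrt\delta)$ of a translate of the triangle $(0,0.01),(\pm0.01,0)$. For small $\delta$, any two of their footprints share an area $\gtrsim1$ that the third misses. Whichever position comes second in time, an area $\gtrsim1$ is swept twice.

If there is no new position over $2I$ up to time $t_1$, the construction stops. Otherwise (b) gives a nearby position with clearance $O(\delta)$, by time $t_1+\tau$. Follow the sensor backward and forward from it until it reaches an end of the arc. This time interval is $\Gamma_{k+1}$.

By (a) and (c), the clearance stays in $[-\delta,0.01]$. The area swept is therefore $O(\Lambda)$. The duration is $O(\Lambda/v)=o(1)$, so the pass does end before $t_1+1$.

The pass cannot have positions with abscissas $x$, $x\pm0.01$, $x$ in this order. Their depths would agree within $0.02$, so an area $\gtrsim1$ would be swept twice. Hence it crosses the arc and never moves back by $0.01$.

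Any other new position with clearance $O(\delta)$ would overlap this pass in an area $\gtrsim1$. So (b), applied along the pass with $\delta'\to0$, gives

$$G:=\min_{p\in\Gamma_{k+1}}p^-\le F_k.\tag{15}$$

By the clearance bounds, the positions attaining $G(x)$ or $F_{k+1}(x)$ have abscissas within $1/4$ of $x$. Also $F_{k+1}\ge F_k+1.9$. Together with (14), this proves the induction hypothesis for $k+1$, except for flatness.

### 5.4 The Roughness of Consecutive Fronts

Put $\mathcal E_k=\int_{I_k}e(F_k)$. Let $m(x)$ be the wasted length in column $x$ within vertical distance 1 of $F_k$, and put $\mu_k=\int_{I_k}m$.

**Lemma 9.** *We have*

$$\mathcal E_{k+1}\le(1+C\eta)\mathcal E_k+C\mu_k,\qquad\int_{I_{k+1}}|F_{k+1}-F_k-2|\lesssim\mathcal E_k+\mu_k.$$

*Proof.* Write $F=F_k$, $\tilde F=F_{k+1}$, $\Gamma=\Gamma_{k+1}$ and $\phi=m+\eta e(F)$. Define

$$d_1=(P_2F-\tilde F)_+,\qquad d_2=(P_2\tilde F-P_4F)_+.$$

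Then

$$e(\tilde F)\le e(P_2F)+d_1+d_2,\qquad-d_1\le\tilde F-F-2\le e(F)+e(P_2F)+d_2.$$

By (F2), it suffices to prove that $\int(d_1+d_2)\lesssim\int\phi$.

For a small absolute constant $c_*$, let $\alpha(y)$ be the largest $a\in[0,0.1]$ with $\int_{y-a}^{y+a}\phi\ge c_*a^3$. Let $q$ attain $F(y)$, with offset $n$. By (F1),

$$\eta n^2\le\alpha(y)^2.\tag{16}$$

For $p\in\Gamma$ put $n_p=p_x-y$.

*Two disks.* If $|n_p|\le1/3$ and $d=q^+(y)-p^-(y)\ge0$, we claim that

$$d+(n_p-n)^2\lesssim\alpha(y)^2.\tag{17}$$

Put $a=c(\sqrt d+|n_p-n|)$, with $c$ small. The slopes of the two caps at $y$ differ by at least $|n_p-n|$, and their second derivatives are bounded. So on one side of $y$, at distances $u\in[a/2,a]$,

$$q^+-p^-\ge d+|n_p-n|u-Cu^2\gtrsim a^2.$$

By (14), the footprints overlap in this length, less $O(\eta n^2+\eta a^2)$. Thus either $\eta n^2\gtrsim a^2$, or $m\gtrsim a^2$ throughout this range. In both cases $\alpha(y)\gtrsim a$, which proves (17).

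*Three disks.* We claim that each $p\in\Gamma$ has a column $y$, with $|n_p|\le1/3$, at which

$$|p^-(y)-q^+(y)|+(n_p-n)^2\lesssim\alpha(y)^2.\tag{18}$$

At one end of $[p_x-1/3,p_x+1/3]$, the minimum $G$ is attained before $p$ in time. At the other end it is attained after $p$. By connectedness, there is a column $y$ at which it is attained both by a position $p_1$ no later than $p$ and by a position $p_2$ no earlier than $p$. By (15), estimate (17) applies to $p_1$ and $p_2$.

Put $d=p^-(y)-G(y)\ge0$ and $a=c(\sqrt d+|n_p-n|)$. Suppose that $a$ exceeds a large multiple of $\alpha(y)$. On one side of $y$, at distances $u\in[a/2,a]$,

$$p^--\max(p_1^-,p_2^-)\ge d+\big(|n_p-n|-C\alpha(y)\big)u-Cu^2\gtrsim a^2.$$

Particles covered by $p_1$ and $p_2$ but not by $p$ are swept twice. The correction in (14) is negligible by (16). So $m\gtrsim a^2$ on this range and $\alpha(y)\ge a$, a contradiction. Hence $a\lesssim\alpha(y)$, and (17) for $p_1$ completes the proof of (18).

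*Assigning errors to columns.* For $i=1,2$, we assign to each $x$ with $d_i(x)>0$ a column $y$ such that

$$d_i(x)\lesssim\alpha(y)^2,\qquad|x-x'|\lesssim|y-y'|+\alpha(y)+\alpha(y')\quad\text{whenever }|y-y'|\le1.\tag{19}$$

Suppose that $d_1(x)>0$. Write $(x,P_2F(x))=q+3\mathbf n$, where $\mathbf n=(n,\sqrt{1-n^2})$ and $q$ attains $F$ at $y=q_x+n$. The pass crosses the segment from $q$ to this point at some $p=q+(2-b)\mathbf n$. Since $d_1(x)>0$, we have $b>0$ and $d_1(x)\lesssim b$. Also $q^+(y)-p^-(y)\ge b$, so (17) gives the first part of (19). The second holds because $y=(x+2q_x)/3$ and $q_x$ is nondecreasing in $x$.

Suppose that $d_2(x)>0$. Write $\zeta=(x,P_2\tilde F(x))=p+3\mathbf n'$, with $p\in\Gamma$ and $|\mathbf n'|=1$. Take $y$ and $q$ from (18), and write $\alpha=\alpha(y)$. By (18), $p-q$ is the sum of two unit vectors up to $O(\alpha^2)$, and

$$|p-q|\le2+C\alpha^2,\qquad p-q=2\mathbf n+O(\alpha).$$

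On the other hand, $|\zeta-q|>5$ because $d_2(x)>0$. These bounds force $\mathbf n'=\mathbf n+O(\alpha)$ and $|\zeta-q|\le5+C\alpha^2$. Thus $d_2(x)\lesssim\alpha^2$, the cap of radius 5 about $q$ attains $P_4F(x)$ up to $O(\alpha^2)$, and

$$x+4q_x=5y+O(\alpha).\tag{20}$$

For two such columns, compare both caps at $x$ and at $x'$, and add the inequalities. Uniform concavity gives

$$(x-x')(q_x-q'_x)\ge-C\big(\alpha(y)^2+\alpha(y')^2\big).$$

Subtracting the two instances of (20) and multiplying by $x-x'$ proves the second part of (19).

*Summation.* Vitali's covering lemma gives disjoint intervals $[y_j-\alpha_j,y_j+\alpha_j]$, where $\alpha_j=\alpha(y_j)$, with the following property. Each $y$ with $\alpha(y)>0$ satisfies $\alpha(y)\le2\alpha_j$ and $|y-y_j|\le3\alpha_j$ for some $j$. By (19), the corresponding columns $x$ form a set of diameter $O(\alpha_j)$ on which $d_i\lesssim\alpha_j^2$. Therefore $\int d_i\lesssim\sum_j\alpha_j^3\lesssim\int\phi$. ∎

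### 5.5 Counting the Layers

Let $\mu$ be the wasted area over $4I$ at the depths $t_0+O(D)$ used in the epoch. The bands defining the $\mu_k$ have bounded overlap, and $(1+C\eta)^{O(D)}\le2$. Lemmas 8 and 9 therefore give $\mathcal E_{k+1}\lesssim\mu\lesssim\varepsilon_0$. By (F1), $F_{k+1}$ is flat, which closes the induction.

The sum of $\int_I|F_{k+1}-F_k-2|$ over the epoch is $O(D\mu)$. Each depth is used by $O(1)$ epochs, so the sum over all epochs is $O(D\varepsilon_0)$.

If an epoch ends at a pause, all its passes precede that pause. Its last front then agrees on $I$ with the first front of the next epoch. In the final epoch, each pass lies wholly before or wholly after $t$.

The clean particles over $I$ at time $t$ are thus those above the last $F_0$, together with those between $F_k$ and $F_{k+1}$ for each completed pass $\Gamma_{k+1}$. The exceptions are wasted particles and slivers, of total area $O(\varepsilon_0+\eta D\Lambda)$. The mean clean length at nonnegative depths is therefore an even integer up to $O(\varepsilon_0)+o(1)$.

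Apart from wasted particles, $K_t$ and $B_R$ differ over $I$ only where $\rho=R+O(D)$. So the mean of $f_t$ is $t$ minus this clean length, up to $o(1)$. This proves Theorem 6. ∎

## 6 The Lower Bound on the Critical Speed

Let $t\le T-5$ and $\Delta(t+4)\le D\le R^{0.49}$. Divide the columns into equal *blocks* whose length is as in Theorem 6. A block is *good at time $t$* if that theorem applies to it. By (8), the other blocks have total length $O(DW)=o(R)$. The *level* of a good block is the integer $j$ for which the mean of $f_t$ is within $0.1$ of $t+2j$.

**Lemma 10.** *At almost every such time,*

$$\|f_t\|_\infty\lesssim1+D\sigma+\sqrt{DW\sigma}.$$

*If $\sigma\le c/(DW)$, all good blocks have the same level.*

*Proof.* Cut the circle of columns at the sensor. If consecutive good blocks have levels differing by $i\ge1$, then $f_t$ has variation at least $1.8i$ on the arc that they span. This arc misses the sensor and has length $O(DW)$. Lemma 3 gives the second assertion.

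Suppose that the extreme levels differ by $k$. Choose at most $k$ of these arcs whose differences sum to at least $k$. They cover each column at most twice, and their union has length $O(DW+kD)$. Lemma 3 gives $k\lesssim\sigma+\sqrt{\sigma(DW+kD)}$, so $k\lesssim D\sigma+\sqrt{DW\sigma}$.

Every column lies in an arc of length $O(DW)$ that contains a good block. Apply Lemma 3 on that arc, and use the fact that $f_t$ has overall mean $E/(2\pi R)=o(1)$. ∎

**Lemma 11.** *If $t\le T-R^{0.41}$, then $\Delta(t)\lesssim W$.*

*Proof.* Put $u=R^{0.4}$. Suppose that a tame arc has $|\int_Jf_s|=k\ge100$, where $s\le t\le T-2u$. This integral is initially nonpositive. By (12), it increases by at most $2a+1$ in time $a$. Its modulus therefore stays at least $k/2$ for a time $u_k=\min(k/10,u)$: before $s$ if it is positive, and after $s$ if it is negative. For a set of positive measure of these times, $\sigma\lesssim W/u_k$.

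Lemma 3 on the whole circle gives $k\lesssim1+W/u_k+\sqrt{RW/u_k}$. Hence $\Delta(T-2u)\lesssim R^{7/15}$, which is below $R^{0.49}$.

For $t\le T-4u$, we may now use Lemma 10 with $D=\Delta(t+2u)\ge W$. It gives

$$k\lesssim1+DW/u_k+W\sqrt{D/u_k}.$$

For either value of $u_k$, this implies $k\lesssim\sqrt{DW}+DR^{-1/15}$. Consequently

$$\Delta(t)\le\max\{CW,\ \Delta(t+2u)/2\}.$$

Iterate $\lceil\log_2R\rceil$ times, noting that $u\log R=o(R^{0.41})$. ∎

### 6.1 The End Game

We now prove Theorem 1. Put $T_1=T-2R^{0.41}$. By Lemma 11, Lemma 10 applies throughout $[0,T_1]$, with $D=CW$ and one fixed partition into blocks.

First we show that $T=\varepsilon R$. Lemmas 5 and 10 give $h\lesssim1+W\sigma+W\sqrt\sigma$ almost everywhere on $[0,T_1]$. Together with (11), this yields $h^2\lesssim1+R^{7/9}\sigma$ there.

If $T_1\ge W$, there is a time in $[T_1-W,T_1]$ with $\sigma\lesssim1$, and so $h\lesssim W$. If $T_1<W$, use $h(0)\le1$ instead. In both cases, (10) gives $h\lesssim R^{0.41}$ after $T_1$. Thus

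$$\int_0^T(1+h^2)\,dt\lesssim R+R^{7/9}W+R^{1.23}=o(RW).$$

By (10), Lemma 5 and (8),

$$\int_0^T\Pi\le2\int_0^{T-1}\Pi+C\le0.4W+o(W)<W.$$

The definition of $T$ now forces $T=\varepsilon R$.

Call a time $t\le T_1$ *calm* if Lemma 10 holds at $t$ and $\sigma(t)\le c/(DW)$. At a calm time, all good blocks have one level $j(t)$, and $\|f_t\|_\infty\lesssim1$. Therefore

$$|t+2j(t)|\le C.\tag{21}$$

Let $t<t'\le t+1/2$ be calm. By Lemma 4, between these times the sensor touches an arc of columns of length less than $3R$. So some block is good at both times and is not touched in between. By (12), its mean increases by an amount between $0$ and $0.6$. It follows that $j(t')=j(t)$.

By (21), a chain of calm times with steps at most $1/2$ has bounded duration. Hence every time interval of a sufficiently large absolute length contains an interval of length $1/4$ with no calm time. On that interval, $\sigma\gtrsim W^{-2}$ almost everywhere. Summing over $[0,T_1]$ gives

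$$2W\ge\omega(T)\gtrsim\frac{\varepsilon R}{W^2}=\frac W{\varepsilon^2}.$$

The implied constant does not depend on $\varepsilon$, so this is false for small $\varepsilon$. Hence $A$ is unbounded, and Theorem 1 follows. ∎

## 7 Comparison with Spiral Sweep Protocols

In our units, the critical speed of the improved spiral protocol of [1] solves

$$(R-1)\Big(e^{(2\pi+\beta)/\sqrt{v^2-1}}-1\Big)=\frac{2v}{v+1},\qquad\sin\beta=\frac{2v}{(v+1)(R-2)}.$$

Expanding for large $R$ gives $v=\pi R+2+o(1)$. That protocol therefore exceeds $V_{LB}$ by about $2V_T$. Theorem 1 shows that on large disks at least $\kappa(r/R_0)^{2/3}V_T$ of this excess cannot be removed. Drifting the region, reversing direction and replacing the line sensor by a disk are all covered.

The theorem can also be read as a limit on the radius. For sufficiently large $V_s/V_T$, every initial disk on which either task can be completed satisfies

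$$R_0<\frac{rV_s}{\pi V_T}-\frac{\kappa r}{\pi}\Big(\frac{V_T}{V_s}\Big)^{2/3}.$$

## 8 Conclusions

For one sweeping formation and a sufficiently large disk, neither confinement nor complete detection is possible at the area bound. The required excess speed is at least a constant times $(r/R_0)^{2/3}V_T$. The exponent arises because waste $W$ can move the boundary off its layers only along a length $O(W^2)$, and the resulting step forces $W^3\gtrsim R_0/r$. The proof does not show that this exponent is optimal, and it gives no numerical improvement at moderate ratios such as $R_0/r=10$.
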